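# An Asymptotically Exact Sequence of LMI Conditions for Self-Powered Linear Control

Claude

*Autonomous unpublished manuscript*

***Abstract—*** A self-powered control system runs on the energy it absorbs, part of which is lost in its actuators and its storage. The known LMI condition for a linear feedback law to be feasible under these losses is only sufficient. This paper extends it to a sequence of sufficient LMI conditions, indexed by a degree $d$. A minimally realized time-invariant law is feasible if and only if, after every arbitrarily small improvement of both storage time constants, some condition in the sequence holds. For a feasible law with a passivity margin, the least reciprocal transmission time constant is obtained with error $O(1/d)$. The gain over earlier conditions, including their time-varying and infinite-dimensional versions, is unbounded for one actuator and order four. Two limits on further improvement are also proved. No finite system of polynomial matrix inequalities is exact, even at order two, and the optimal transmission time constant is NP-hard to approximate within any constant factor when the order is unrestricted.

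***Index Terms—*** Vibration, Regeneration, Passivity, Linear matrix inequalities

## I. INTRODUCTION

Where external power is scarce or unreliable, it is attractive to suppress vibrations using only the energy taken from the vibrating structure. A regenerative actuator network does this by connecting its actuators to a shared storage device. Energy is lost in the actuator coils, in transmission to and from storage, and by leakage. These losses are described by a matrix $Z_e$ and two time constants $\tau_L$ and $\tau_S$. Because of them, a passive feedback law may still exhaust the storage.

Scruggs [1, Theorem 1] gave a pair of LMIs that guarantee feasibility of a linear law, and noted their necessity in the limits $\tau_S\to0$ and $\tau_L\to0$. Ligeikis and Scruggs [2] supplied proofs and extended the sufficient condition to time-varying and infinite-dimensional laws. These conditions underlie the experimental designs in [3]. When they fail, however, the designer cannot tell whether the hardware is inadequate or the test is conservative.

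This paper settles that question for finite-dimensional, time-invariant laws, up to an arbitrarily small change in the storage parameters. Theorem 1 gives a sequence of LMIs that contains the condition of [1] and, for minimal realizations, is exact in the limit. It also gives a convergence rate under a passivity margin. Theorem 2 shows that the conditions of [1] and [2] can underestimate the admissible $\tau_L$ by any factor. Theorem 3 shows that a single finite test cannot replace the sequence.

Several tools come from elsewhere. The converse argument adapts the available storage of Willems [4]. Rational certificates with a power of $|x|$ as denominator were used for stability analysis by Ahmadi and El Khadir [5], and the conversion of sums of squares to LMIs is standard [6]. The rate uses the polynomial kernel method on the sphere, as developed by Fang and Fawzi [7]; see also [8]. The hardness proof uses sparse trigonometric polynomials, in the spirit of Plaisted [9]. Related hardness results for transient peaks appear in [10].

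## II. CONSTRAINTS IMPOSED BY STORED ENERGY

Let $Z:v\to f$ map $m$ actuator velocities to forces, with a realization $\Delta_Z$ of order $n\ge1$:

$$\dot x=A_Zx+B_Zv,\qquad f=C_Zx+D_Zv. \tag{1}$$

For $Z_e=Z_e^T>0$, the power delivered to the bus is the quadratic form

$$p(x,v)=-f^Tv-f^TZ_e^{-1}f. \tag{2}$$

Let $\tau_L,\tau_S\in(0,\infty)$ and $\lambda=1/\tau_L$. The stored energy obeys [1]

$$\dot E_S=-\frac{2}{\tau_S}E_S+\Phi(E_S,p),\qquad \Phi(E,p)=-\lambda E+\sqrt{\lambda E(\lambda E+2p)}. \tag{3}$$

As in [2], $Z$ is *feasible* if, with $x(0)=0$, equation (3) has a unique positive solution on $[0,\infty)$ for every locally square-integrable $v$ and every $E_S(0)>0$.

Multiply $x,v,f$ by $e^{t/\tau_S}$ and $E_S$ by $e^{2t/\tau_S}$. With $A=A_Z+I/\tau_S$ and $B=B_Z$, the model becomes

$$\dot x=Ax+Bv,\qquad \dot E_S=\Phi(E_S,p). \tag{4}$$

We use these variables from now on.

The polynomial $\alpha-\gamma\theta+\beta\theta^2$ is nonnegative for all $\theta\ge0$ exactly when $(\alpha,\beta,\gamma)$ lies in the convex cone

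$$\mathcal K=\{\alpha\ge0,\ \beta\ge0,\ \gamma\le2\sqrt{\alpha\beta}\}.$$

Hence, for $Y\ge0$, the two conditions $\lambda Y+2p\ge0$ and $\dot Y\le\Phi(Y,p)$ are together equivalent to

$$\theta^2p-\theta\dot Y+\tfrac\lambda2(1-\theta)^2Y\ge0\qquad\forall\theta\ge0. \tag{5}$$

A locally absolutely continuous $Y\ge0$ satisfying (5) almost everywhere is called a *subsolution*. Taking $\theta=1$ gives $\dot Y\le p$.

**LEMMA 1:** If $Y$ is a subsolution and $E_S(0)>Y(0)$, then (4) has a unique solution $E_S$ on $[0,\infty)$, and $E_S>Y$.

*Proof:* The function $\Phi(E,p)+\lambda E$ is real and increasing for $E\ge Y(t)$. For $E>Y(t)$ its derivative is at most $(\lambda E+|p|)/(E-Y)$. Carathéodory's theorem therefore gives local existence and uniqueness in this region. There we have $\frac{d}{dt}(E_S-Y)\ge-\lambda(E_S-Y)$ and $\dot E_S\le p$, so the solution can neither leave the region nor escape in finite time. ∎

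A *storage function* is a locally Lipschitz $E:\mathbb R^n\to[0,\infty)$, with $E(cx)=c^2E(x)$ for all real $c$, such that $E(x(t))$ is a subsolution along every trajectory. By Lemma 1, its existence implies feasibility. For minimal realizations the converse holds.

**LEMMA 2:** Let $\Delta_Z$ be minimal and $Z$ feasible. Then there is a convex storage function with $c_-|x|^2\le E(x)\le c_+|x|^2$. The constants $c_\pm>0$ are independent of $\lambda$ and locally uniform in $A$. Wherever $E$ is differentiable,

$$\theta^2p(x,v)-\theta\nabla E(x)^T(Ax+Bv)+\tfrac\lambda2(1-\theta)^2E(x)\ge0\quad\forall v,\ \forall\theta\ge0. \tag{6}$$

*Proof:* Call $h>0$ sufficient at $x$ if every trajectory starting at $x$ admits a subsolution with $Y(0)=h$. Let $E(x)$ be the infimum of such $h$. Feasibility gives $E(0)=0$, and scaling gives homogeneity.

If $h>E(x(0))$, Lemma 1 gives a solution $E_S$ starting at $h$ for every input. By local uniqueness, $E_S(t)$ does not depend on the input after time $t$. It is thus sufficient at $x(t)$, and

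$$E(x(t))\le E_S(t)\le h+\int_0^tp. \tag{7}$$

Steering from $0$ to $x$ in unit time, with an input linear in $x$, gives the upper bound. Taking $v=0$ shows that every sufficient $h$ satisfies

$$h\ge\int_0^1|Z_e^{-1/2}C_Ze^{At}x|^2dt,$$

and observability gives the lower bound.

Now apply one input from two initial states. Since $p$ is concave in $x$, a convex combination of the two subsolutions is a subsolution for the same combination of the states. Hence $E$ is convex, and so locally Lipschitz.

Finally, start $E_S$ at time $t_0$ from $h>E(x(t_0))$. Integrate (5) for $E_S$, use (7), and let $h\downarrow E(x(t_0))$. This gives

$$\theta\big[E(x(t_1))-E(x(t_0))\big]\le\theta^2\!\int_{t_0}^{t_1}\!p+\tfrac\lambda2(1-\theta)^2(t_1-t_0)\Big[E(x(t_0))+\int_{t_0}^{t_1}\!|p|\Big].$$

Divide by $t_1-t_0$ and let $t_1\downarrow t_0$. We obtain (5) almost everywhere and, using constant inputs, (6). ∎

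## III. FEASIBILITY CONDITIONS FOR LINEAR CONTROL LAWS

After taking Schur complements, the condition of [1, Theorem 1] asks for $P=P^T>0$ and $X$ such that

$$A^TP+PA+X+X^T\le0, \tag{8a}$$

$$x^TPr+\tau_Lr^TPr\le p(x,v)\quad\forall x,v,\qquad r=Bv-P^{-1}Xx. \tag{8b}$$

The associated storage function is $\frac12x^TPx$. We replace it with

$$E(x)=V(x)/|x|^{2d-2},$$

where $V$ is a homogeneous polynomial of degree $2d$. On the unit sphere, $E=V$ and $\nabla E=\nabla V-(2d-2)Vx$. For scalars $\rho,\theta$ and $u\in\mathbb R^m$, define

$$\Psi_E=p(\theta x,u)-\rho\,\nabla E(x)^T(\theta Ax+Bu)+\tfrac\lambda2(\rho-\theta)^2E(x). \tag{9}$$

Let $\mu(x)$ list the monomials of degree at most $d+1$, and let $\psi=[\rho\ \ \theta\ \ u^T]^T\otimes\mu(x)$. We say that *condition $\mathcal L_d$* holds if there exist $V$ and symmetric $\Gamma_1,\Gamma_2$ with

$$\Gamma_1\ge0,\qquad\Gamma_2\ge0, \tag{10a}$$

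$$\Psi_E=\psi^T\Gamma_1\psi+\rho\theta\,\mu^T\Gamma_2\mu\qquad\text{for }|x|=1\text{ and all }\rho,\theta,u. \tag{10b}$$

Matching coefficients modulo $|x|^2-1$ turns (10b) into finitely many linear equations in $V,\Gamma_1,\Gamma_2$. Thus $\mathcal L_d$ is an LMI problem.

For fixed $\Delta_Z,\tau_S,Z_e$, let $\lambda^*$ be the infimum of the $\lambda$ for which $Z$ is feasible. Let $\lambda_d$ be the infimum of those for which $\mathcal L_d$ holds. We say that $Z$ has a *passivity margin* if there are $P_0>0$ and $\eta>0$ with

$$x^TP_0(Ax+Bv)\le p(x,v)-\eta|x|^2\qquad\forall x,v. \tag{11}$$

This holds whenever the necessary LMI [1, (14)], obtained as $\tau_L\to0$, is strictly feasible.

**THEOREM 1:**

(a) For any realization, (8) implies $\mathcal L_1$, and $\mathcal L_d$ implies $\mathcal L_{d+1}$. Each $\mathcal L_d$ implies feasibility, and remains true when $\lambda$ is increased.

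(b) Let $\Delta_Z$ be minimal. Then $Z$ is feasible at $(\tau_L,\tau_S)$ if and only if, for every $\tau_L'\in(0,\tau_L)$ and $\tau_S'>\tau_S$, some $\mathcal L_d$ holds at $(\tau_L',\tau_S')$.

(c) Let $\Delta_Z$ be minimal, let (11) hold, and let $\lambda^*<\infty$. Then there is a constant $\kappa$, depending only on $\Delta_Z,\tau_S,Z_e$, such that

$$\lambda^*\le\lambda_d\le\lambda^*+\frac{\kappa}{d}\qquad\forall d\ge\kappa. \tag{12}$$

Before proving the theorem, we note what it means for hardware design. The storage optimization of [1] becomes

> given: $\Delta_Z,\ \tau_S,\ Z_e,\ d$
>
> minimize: $\lambda$
>
> over: $\lambda,\ V,\ \Gamma_1,\ \Gamma_2$
>
> subject to: (10)

By (a), this problem can be solved by bisection, and its value is never worse than that obtained from (8). Under the hypotheses of (c), it certifies every $\tau_L$ below the physical limit once $d$ is large, with no change in $\tau_S$ or $Z_e$. The larger matrix in (10a) has dimension $(m+2)\binom{n+d+1}{n}$. For a fixed controller, the size needed is therefore polynomial in the reciprocal of the error.

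## IV. SUFFICIENCY AND CONVERGENCE

*Proof of Theorem 1(a):* Given (8), put $E=\frac12x^TPx$ and $r=Bu-\theta P^{-1}Xx$. Then

$$\Psi_E=\big[p(\theta x,u)-\theta x^TPr-\tau_Lr^TPr\big]+\tau_L\big|P^{1/2}\big(r+\tfrac\lambda2(\theta-\rho)x\big)\big|^2-\rho\theta\,x^T(PA+X)x.$$

By (8b), the bracket is a nonnegative quadratic form in $(\theta x,u)$. Together with (8a), this gives $\mathcal L_1$. Replacing $V$ by $|x|^2V$ passes from $\mathcal L_d$ to $\mathcal L_{d+1}$.

Suppose $\mathcal L_d$ holds. Setting $\rho=1$, $\theta=0$, $u=0$ shows that $E$ is, on the sphere, a sum of squares of polynomials of degree at most $d+1$. An increase in $\lambda$ adds a positive multiple of $(\rho-\theta)^2E$ to (9), which can be absorbed in $\Gamma_1$.

Setting $\rho=1$ and $u=\theta v$ gives (6) on the sphere. Since $E$ is homogeneous and continuously differentiable, (6) holds everywhere. So $E$ is a storage function. ∎

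For the converse, define a *margin function* to be a convex, positive definite $E_0$, with $E_0(cx)=c^2E_0(x)$, such that for some $\eta>0$

$$\nabla E_0(x)^T(Ax+Bv)\le p(x,v)-\eta|x|^2\qquad\text{for almost all }x\text{ and all }v.$$

**LEMMA 3:** Let $\Delta_Z$ be minimal and admit a margin function. There is a $\kappa$, independent of $\lambda$ and $d$, such that feasibility at $\lambda$ implies $\mathcal L_d$ at $\lambda+\kappa/d$ for all $d\ge\kappa$.

*Proof:* Let $E$ be given by Lemma 2. By convexity, $|\nabla E|\le4c_+$ on the unit sphere.

*Step 1: Completing the square.* Write

$$p=v^TRv+2v^TNx-x^TC_Z^TZ_e^{-1}C_Zx,\qquad R=R^T.$$

Letting $\theta\to\infty$ in (6) shows that $p$ is bounded below in $v$. Thus $R\ge0$ and $\operatorname{range}N\subseteq\operatorname{range}R$.

If $Rv=0$, apply (6) with $\theta=1$ to all multiples of $v$. This gives $\nabla E^TBv=0$ almost everywhere, so $E$ is constant in the direction $Bv$. Hence $E(Bv)=0$ and $Bv=0$.

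With $R^\dagger$ the pseudoinverse, define

$$F=A-BR^\dagger N,\qquad G=B(R^\dagger)^{1/2},\qquad H^TH=C_Z^TZ_e^{-1}C_Z+N^TR^\dagger N,$$

and $a=R^{1/2}(u+\theta R^\dagger Nx)$. Then $p(\theta x,u)=|a|^2-\theta^2|Hx|^2$ and $\theta Ax+Bu=\theta Fx+Ga$. Consequently

$$\Psi_E=\big|a-\tfrac\rho2G^T\nabla E\big|^2+\rho^2\alpha+\theta^2\beta-\rho\theta\gamma, \tag{13}$$

$$\alpha=\tfrac\lambda2E-\tfrac14|G^T\nabla E|^2,\qquad\beta=\tfrac\lambda2E-|Hx|^2,\qquad\gamma=\lambda E+\nabla E^TFx. \tag{14}$$

The square in (13) vanishes for a suitable $u$, because $\operatorname{range}G^T\subseteq\operatorname{range}R$. So (6) gives $(\alpha,\beta,\gamma)\in\mathcal K$ almost everywhere on the sphere.

If $n=1$, then $E$ is quadratic and this triple is constant on the sphere, so (13) already gives $\mathcal L_1$. Assume henceforth that $n\ge2$.

*Step 2: Creating slack.* Let $(\alpha_0,\beta_0,\gamma_0)$ be the triple (14) for $E_0$. Taking $\rho=\theta=1$ in (13) gives $\alpha_0+\beta_0-\gamma_0\ge\eta$ on the sphere. For $\varepsilon\in(0,1]$ and $\kappa_0>0$, put

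$$\bar E=(1-\varepsilon)E+\varepsilon E_0,\qquad\bar\lambda=\lambda+2\kappa_0\varepsilon,$$

$$(\alpha_1,\beta_1,\gamma_1)=\big(\alpha_0+\kappa_0\bar E-\tfrac\eta4,\ \ \beta_0+\kappa_0\bar E-\tfrac\eta4,\ \ \gamma_0+2\kappa_0\bar E+\tfrac\eta4\big).$$

The difference $\alpha_1-\beta_1$ is bounded independently of $\lambda,\varepsilon,\kappa_0$. Both $\alpha_1$ and $\beta_1$ tend to infinity with $\kappa_0$, uniformly in $\lambda$, $\varepsilon$ and the point of the sphere. Fix $\kappa_0$ so that they are nonnegative and $(\sqrt{\alpha_1}-\sqrt{\beta_1})^2\le\eta/4$. Since $\alpha_1+\beta_1-\gamma_1\ge\eta/4$, this triple lies in $\mathcal K$.

Let $(\bar\alpha,\bar\beta,\bar\gamma)$ be the triple (14) for $\bar E,\bar\lambda$, and put

$$(\hat\alpha,\hat\beta,\hat\gamma)=\big(\bar\alpha-\tfrac{\varepsilon\eta}4,\ \bar\beta-\tfrac{\varepsilon\eta}4,\ \bar\gamma+\tfrac{\varepsilon\eta}4\big).$$

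Convexity of the squared norm gives $\hat\alpha\ge(1-\varepsilon)\alpha+\varepsilon\alpha_1$. The corresponding relations for $\hat\beta$ and $\hat\gamma$ are equalities. Hence $(\hat\alpha,\hat\beta,\hat\gamma)\in\mathcal K$ almost everywhere on the sphere.

*Step 3: The kernel.* Let $dy$ be the uniform probability measure on the sphere. We need a polynomial $q$ of degree $d$ such that, for $|x|=1$,

$$\int q(x^Ty)^2dy=1,\qquad\int q(x^Ty)^2|x-y|^2dy=\delta^2,\qquad0<\delta\le n/d. \tag{15}$$

Let $T$ be the orthogonal polynomial of degree $d+1$ for the distribution of $t=x^Ty$. Denote its zeros by $t_i\in(-1,1)$, with $t_1$ the largest. Take $q$ to be the normalized multiple of $T(t)/(t-t_1)$. By orthogonality, $q^2(t-t_1)$ has mean zero, so $\delta^2=2(1-t_1)$.

The polynomial $T$ satisfies Gegenbauer's equation

$$(1-t^2)T''-(n-1)tT'+\Lambda T=0,\qquad\Lambda=(d+1)(d+n-1).$$

Evaluating this equation and its derivative at $t=1$ gives

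$$\frac1{1-t_1}\ge\frac{\sum_i(1-t_i)^{-2}}{\sum_i(1-t_i)^{-1}}=\frac{T'(1)}{T(1)}-\frac{T''(1)}{T'(1)}=\frac{\Lambda}{n-1}-\frac{\Lambda-n+1}{n+1}\ge\frac{2d^2}{n^2}.$$

This proves (15).

*Step 4: The certificate.* On the sphere define

$$E_d(x)=\int q(x^Ty)^2\bar E(y)\,dy.$$

This is an even polynomial of degree at most $2d$, so its homogeneous extension of degree two has the form $V/|x|^{2d-2}$. Put

$$\Pi(y)=2\bar E(y)I+\nabla\bar E(y)y^T-y\nabla\bar E(y)^T.$$

Euler's identity gives $\Pi(y)y=\nabla\bar E(y)$, and the analogous identity holds for $E_d$. The entries of the skew part of $\Pi$ are derivatives of the Lipschitz function $\bar E$ along rotations. Averaging against the kernel commutes with rotations, and therefore

$$\nabla E_d(x)=\int q(x^Ty)^2\,\Pi(y)x\,dy.$$

Expression (9) is affine in $(E,\nabla E)$. At the parameter $\bar\lambda$, it follows that $\Psi_{E_d}$ is the average, against $q(x^Ty)^2dy$, of

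$$\big|a-\tfrac\rho2G^T\Pi(y)x\big|^2+\rho^2\alpha_y(x)+\theta^2\beta_y(x)-\rho\theta\gamma_y(x). \tag{16}$$

Here $\alpha_y,\beta_y,\gamma_y$ are given by (14) with $\bar\lambda,\bar E(y),\Pi(y)x$ in place of $\lambda,E,\nabla E$.

These three functions are quadratic polynomials in $x$, and at $x=y$ they equal $\bar\alpha(y),\bar\beta(y),\bar\gamma(y)$. For all $x\in\mathbb R^n$ they differ from those values by at most $L(|x-y|+|x-y|^2)$. The constant $L>0$ is independent of $\lambda,\varepsilon,d$, because $\Pi$ is uniformly bounded and the terms containing $\bar\lambda$ do not depend on $x$. For $\delta\le1$,

$$L(|x-y|+|x-y|^2)\le3L\delta+c_y(x),\qquad c_y(x)=\frac{2L}{\delta}\big(|x-y|^2-\delta^2\big).$$

Choose

$$\varepsilon=12L\delta/\eta,\qquad\kappa=n\max\{1,\ 12L/\eta,\ 24\kappa_0L/\eta\}.$$

For $d\ge\kappa$ we then have $\delta\le1$, $\varepsilon\le1$ and $\bar\lambda\le\lambda+\kappa/d$.

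By (15), $c_y(x)$ averages to zero when $|x|=1$. We may therefore add $(\rho^2+\theta^2+\rho\theta)c_y(x)$ to (16). With hatted quantities evaluated at $y$, the result is

$$\begin{aligned}&\big|a-\tfrac\rho2G^T\Pi(y)x\big|^2+\big(\rho\hat\alpha^{1/2}-\theta\hat\beta^{1/2}\big)^2+\rho^2\big[\alpha_y+c_y-\hat\alpha\big]\\&\qquad+\theta^2\big[\beta_y+c_y-\hat\beta\big]+\rho\theta\big[2(\hat\alpha\hat\beta)^{1/2}-\gamma_y+c_y\big].\end{aligned}$$

Since $3L\delta=\varepsilon\eta/4$, each bracket is a quadratic polynomial that is nonnegative on all of $\mathbb R^n$. It is thus a positive semidefinite form in $(1,x)$.

After multiplication by $q(x^Ty)^2$, the whole expression has the form of the right side of (10b), with positive semidefinite matrices that are bounded and measurable in $y$. Integrating them gives $\mathcal L_d$ at $\bar\lambda$. Part (a) then gives it at $\lambda+\kappa/d$. ∎

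*Proof of Theorem 1(c):* Apply Lemma 3 with $E_0=\frac12x^TP_0x$, and take the infimum over feasible $\lambda$. The lower bound follows from (a). ∎

*Proof of Theorem 1(b):* Let $Z$ be feasible, with $E$ from Lemma 2. Passing to $\tau_S'$ replaces $A$ by $A-\sigma I$, where $\sigma=1/\tau_S-1/\tau_S'>0$. Multiplying both $Y$ and $p$ by $e^{-2\sigma t}$ preserves (5), so $E$ remains a storage function. By Euler's identity it is now also a margin function, with $\eta=2\sigma c_-$. Lemma 3 and part (a) give $\mathcal L_d$ at $(\tau_L',\tau_S')$ for large $d$.

Conversely, take a sequence of improved parameters tending to $(\tau_L,\tau_S)$. By (a), $Z$ is feasible for each of them. The storage functions from Lemma 2 are convex and uniformly bounded on bounded sets, so a subsequence converges locally uniformly. For a fixed input and initial state, the trajectories also converge locally uniformly. The integrated form of (5) passes to the limit, which is therefore a storage function at $(\tau_L,\tau_S)$. ∎

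## V. STORAGE REQUIREMENTS OF A FOURTH-ORDER FEEDBACK LAW

To compare with all the earlier conditions at once, define a *quadratic certificate* as follows. It assigns to each input $v$ a subsolution $Y(t;v)$ along the zero-state response, such that $Y(0;v)=0$ and $Y(t;\cdot)$ is a quadratic form for every $t$.

Condition (8), for any realization, yields the quadratic certificate $\frac12x^TPx$. The more general [2, Theorem 1] also yields one. In our variables, its inequality (24) and Lemma 3 provide signals $q,r$, linear in $v$, with

$$p\ge q^Tr+|q|^2,\qquad Y:=\int_0^tq^Tr\ge\tfrac{\tau_L}2|r|^2.$$

The left side of (5) is then at least $|\theta q+\frac12(\theta-1)r|^2$.

Now let $m=1$, and fix any $\tau_S$ and $Z_e$. For a strictly proper transfer function $S$, consider

$$Z(s)=\tfrac12Z_e\big[S(s+1/\tau_S)-1\big]. \tag{17}$$

With $a=\frac12\sqrt{Z_e}\,v$ and $b=Sa$, equation (2) reads $p=a^2-b^2$.

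**THEOREM 2:** Let $Z$ be given by (17), minimally realized, with

$$S(s)=\frac{k}{s^2+2s+3}\cdot\frac{s^2-\varepsilon^2s+1}{s^2+\varepsilon^2s+1},\qquad k=\sqrt{8-\varepsilon^4}.$$

There are absolute constants $c,C>0$ such that, for all sufficiently small $\varepsilon>0$:

(a) a quadratic certificate can exist only if $\tau_L\le C\varepsilon^4$;

(b) if $\tau_L\le c\varepsilon^3$, then $\mathcal L_d$ holds for some $d$, which may depend on $\varepsilon$.

*Proof:* Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Use the state $x=(y,\dot y,z,\dot z)$, with

$$\ddot y+2\dot y+3y=a,\qquad\ddot z+\varepsilon^2\dot z+z=\varepsilon ky,\qquad b=ky-2\varepsilon\dot z. \tag{18}$$

Put $w=\ddot y+y$ and $Q_0=2\dot y^2+4y\dot y+6y^2+2z^2+2\dot z^2$. Direct expansion gives

$$p=\dot Q_0+w^2+\varepsilon^4y^2. \tag{19}$$

(a) Fix a smooth $\varphi$, supported in $(0,3)$ and equal to $1$ on $[1,2]$. Let $z_1,\dots,z_4$ be the real and imaginary parts of

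$$\varepsilon^{-1}\varphi(\varepsilon^4t)e^{i\omega t},\qquad\omega\in\{1,\omega_1\},\quad\omega_1=\sqrt{1+\varepsilon^2}.$$

Through (18), each $z_j$ is the zero-state response to an input $v_j$. On signals of this form, each of the operators $d^2/dt^2+1$ and $\varepsilon^2d/dt$ contributes a factor $O(\varepsilon^2)$. Hence any combination of the $v_j$ with coefficients in $[-1,1]$ has $y=O(1)$ and $w=O(\varepsilon^2)$, and so

$$\int_0^\infty(w^2+\varepsilon^4y^2)\,dt\le C. \tag{20}$$

Let $Y$ be a quadratic certificate, and put $\ell=p-\dot Y$. The span of the $v_j$ is finite-dimensional. For almost every $t$, therefore, (5) holds on the entire span, and $\ell(t;\cdot)$ is a positive semidefinite form there.

The state returns to zero by time $3\varepsilon^{-4}$, so (19) and (20) give $\int_0^{3\varepsilon^{-4}}\ell(t;v_j)\,dt\le C$. We can thus choose a nonexceptional $t_0\in(\varepsilon^{-4},2\varepsilon^{-4})$ with $\sum_j\ell(t_0;v_j)\le C\varepsilon^4$. Consider the combination

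$$z(t)=\varepsilon^{-1}\varphi(\varepsilon^4t)\big[\cos(t-t_0)-\cos\omega_1(t-t_0)\big].$$

Its coefficients lie in $[-1,1]$, so $\ell(t_0)\le C\varepsilon^4$. At $t_0$ it has $z=\dot z=0$, $y=1/k$ and $\dot y=\varepsilon^2/k$. Thus $b=1$, $a=2/k+O(\varepsilon^2)$ and $p=-\frac12+O(\varepsilon^2)$. By (19) and (20), we also have $Y(t_0)\le\int_0^{t_0}p\le C$.

Setting $\theta=1+\delta$ in (5) gives $\ell+\delta p+\frac\lambda2\delta^2Y\ge0$ for all $\delta\ge0$. Since $p<0$, this requires $p^2\le2\lambda Y\ell$. Hence $\tau_L\le C\varepsilon^4$.

(b) Introduce the complex variables $\xi=\dot y+iy$, $\zeta=\dot z+iz$ and $\chi=2i\zeta/k+\varepsilon y$. Then $|\xi|+|\chi|$ is comparable to $|x|$, and

$$\dot\xi=i\xi+w,\qquad\dot\chi=i\chi+\varepsilon\xi-2i\varepsilon^2\dot z/k. \tag{21}$$

We also have $\frac d{dt}(y\dot y)=\dot y^2-y^2+yw$, and

$$\tfrac d{dt}\big(|\zeta|^2+\varepsilon^2z\dot z\big)=-\varepsilon^2\big(|\zeta|^2+\varepsilon^2z\dot z\big)+\varepsilon ky(2\dot z+\varepsilon^2z)\le-\tfrac12\varepsilon^2|\zeta|^2+Cy^2.$$

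For a small absolute constant $c_1>0$, the form

$$Q_1=Q_0+c_1\varepsilon^4\big(|\zeta|^2+\varepsilon^2z\dot z-y\dot y\big)$$

is therefore positive definite, and satisfies

$$p-\dot Q_1\ge c\big(w^2+\varepsilon^4|\xi|^2+\varepsilon^6|x|^2\big). \tag{22}$$

In particular, (11) holds.

Next define the nonquadratic function

$$J=\frac{|\xi|\operatorname{Re}(\bar\xi\chi)}{|\xi|+|\chi|},\qquad J(0)=0.$$

It is continuously differentiable and satisfies

$$|J|\le|\xi|^2,\qquad|\nabla_\xi J|\le3|\xi|,\qquad|\nabla_\chi J|\le\frac{2|\xi|^2}{|\xi|+|\chi|}.$$

Its derivative along the displacement $\chi\mapsto\chi+t\xi$ is

$$J_1=\frac{|\xi|^3}{|\xi|+|\chi|}-\frac{|\xi|\,[\operatorname{Re}(\bar\xi\chi)]^2}{|\chi|(|\xi|+|\chi|)^2},\qquad\text{so that}\qquad\frac{|\xi|^4}{(|\xi|+|\chi|)^2}\le J_1\le|\xi|^2.$$

A common rotation of $\xi$ and $\chi$ leaves $J$ unchanged. Hence (21) gives $\dot J=\varepsilon J_1+O(|\xi||w|+\varepsilon^2|\xi|^2)$.

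Put $E=Q_1-c_2\varepsilon^2J$. For a small absolute $c_2>0$, (22) absorbs the error terms. Thus $E\ge c|x|^2$ and, for $x\ne0$,

$$p-\dot E\ge c\,\mathcal D,\qquad\mathcal D=w^2+\varepsilon^4|\xi|^2+\varepsilon^6|x|^2+\varepsilon^3|\xi|^4/|x|^2.$$

Differentiating the terms of $E$ also gives

$$|\dot E|\le C\big(|x||w|+|\xi|^2+\varepsilon|\xi||x|+\varepsilon^2|x|^2\big),$$

so $\dot E^2/E\le C\varepsilon^{-3}\mathcal D$. For $\tau_L\le c\varepsilon^3$ we conclude that $p\ge\dot E+\dot E^2/(2\lambda E)$. The left side of (6) is then at least

$$\frac{\big(\theta\dot E-\lambda(1-\theta)E\big)^2}{2\lambda E}\ge0,$$

and (6) extends to $x=0$ by continuity. So $Z$ is feasible. After halving $c$, Theorem 1(c) gives the claim. ∎

The admissible $\tau_L$ is thus improved by a factor of at least order $1/\varepsilon$. Physically, the all-pass factor causes a sustained resonant input to charge the capacitor. Oscillating power then passes through the storage at high voltage and low current. The term $|\xi|^4/|x|^2$ records this saving.

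## VI. LIMITS ON EXACT FEASIBILITY TESTS

The LMIs of Theorem 1 grow with both the accuracy and the order. We now ask whether some other test could be finite and exact, or efficient and accurate to within a constant factor.

**THEOREM 3:** Let $m=1$.

(a) For fixed $\tau_S,Z_e$ and $n=2$, the set of feasible pairs $(\Delta_Z,\lambda)$ is not semialgebraic. It is therefore not described by any finite system of matrix inequalities that are polynomial in the data and in finitely many auxiliary variables.

(b) For every fixed $K>1$, approximating $\lambda^*$ within a factor $K$ is NP-hard. This holds for minimal realizations with rational entries given in binary, and $\tau_S=Z_e=1$.

Both parts follow from a comparison with the impulse response.

**LEMMA 4:** Let $h$ be the impulse response of $S$ in (17). If $|h(t)|\le\frac\lambda2e^{-\lambda t/2}$ for all $t\ge0$, then $Z$ is feasible. If $Z$ is feasible, then $|h(t)|\le\frac\lambda2$ for all $t\ge0$.

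*Proof:* For the first claim, let $\dot w=\frac\lambda2(|a|-w)$ with $w(0)=0$. Then $|b|\le w$. For $Y=2w^2/\lambda$, the left side of (5) is at least $(\theta|a|-w)^2$, so Lemma 1 applies.

For the second, write $E_S=2w^2/\lambda$ with $w>0$. Equation (4) becomes

$$\dot w=\tfrac\lambda2\big(\sqrt{w^2+a^2-b^2}-w\big)\le\tfrac\lambda2|a|.$$

After a nonnegative input pulse of unit area has ended, $|b|\le w\le w(0)+\lambda/2$. Let the pulse width and $w(0)$ tend to zero. ∎

*Proof of Theorem 3:* (a) For $\rho\in[0,1]$ and $M>0$, take

$$S(s)=\frac{M}{(s+M)^2}+\frac{\rho}{s+M},\qquad h(t)=(Mt+\rho)e^{-Mt}.$$

The maximum of $h$ is $e^{\rho-1}$. For fixed $\lambda$, the maximum of $h(t)e^{\lambda t/2}$ tends to this value as $M\to\infty$. Lemma 4 gives

$$\inf\{\lambda:\ Z\text{ is feasible for some }M\}=2e^{\rho-1}.$$

If the feasible set were semialgebraic, the Tarski–Seidenberg theorem would make this transcendental function of $\rho$ semialgebraic, which is impossible.

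(b) It is NP-hard to approximate the maximum cut of a graph within any factor below $17/16$ [11]. Take a graph on the vertices $1,\dots,N$, with $\nu\ge1$ edges and maximum cut $c^*$. Put

$$g(t)=\tfrac12\sum_{\text{edges }ij}\big[1-\cos(100^it)\cos(100^jt)\big].$$

This is multilinear in the cosines, so $0\le g\le c^*$.

Let $b_j\in\{0,1\}$ describe a maximum cut, and put $t_*=\pi\sum_jb_j100^{-j}\in[0,1]$. Modulo $2\pi$, the angle $100^it_*$ is within $\pi/99$ of $\pi b_i$. Hence $g(t_*)\ge0.99c^*$.

For a fixed positive integer $k$, take $h(t)=\frac12e^{-t}(g(t)/\nu)^k$. This is a rational combination of polynomially many functions $e^{-t}\cos\omega t$, with integer frequencies of polynomial bit length. Collecting equal frequencies gives a minimal rational realization in polynomial time. Since $c^*\le\nu$, Lemma 4 yields

$$e^{-1}(0.99c^*/\nu)^k\le\lambda^*\le(c^*/\nu)^k.$$

An estimate of $\lambda^*$ within a factor $K$ in either direction thus locates $c^*$ within a factor $(eK^2)^{1/k}/0.99$. For a sufficiently large fixed $k$, this is below $17/16$. ∎

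## VII. CONCLUSIONS

The feasibility LMIs of [1] extend to a sequence of conditions that, for minimal realizations, recovers the energy constraint exactly in the limit. Under a passivity margin, the least efficient admissible transmission parameter $1/\tau_L$ is found with error $O(1/d)$. The improvement over every quadratic certificate can be arbitrarily large at order four. No single finite LMI is exact, and no polynomial-time test is accurate to within a constant factor unless P = NP.

The constant in (12) depends on the controller, and we have not shown that the rate $1/d$ is optimal. The results also concern a given feedback law. Using them to optimize the law itself, for fixed hardware, remains open.
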